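# The Price of Calibrating Data to Sensitivity

Claude

*Autonomous unpublished manuscript*

### What wPINQ Can and Cannot Express

## Abstract

The wPINQ platform certifies differential privacy by building every query from a fixed list of stable operators. We ask what this restriction costs. The Laplace mechanism releases any statistic of sensitivity one with error $1/\epsilon$. How well can a wPINQ program of unlimited length do?

On a domain of $d$ records, we show that `SelectMany` and `Shave`, with one public dataset, release every such statistic with error arbitrarily close to $\sqrt d/\epsilon$. In fact they compute every function that is 1-Lipschitz in the *Euclidean* norm, with one use of the data and arbitrarily small loss. The factor $\sqrt d$ is optimal for the language without `Join` and `GroupBy`, even for adaptive analysts with arbitrary post-processing. These two operators do not make the language complete: with them, some statistic still costs a factor $\Omega((\log d)^{1/3})$.

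## 1. Introduction

Languages for differential privacy replace a proof for each analysis with a proof for each operator. In wPINQ, due to Proserpio, Goldberg and McSherry [14], an analyst composes *stable* transformations, which do not increase the $\ell_1$ distance between weighted datasets, and then measures the result with Laplace noise. The operators rescale individual records, which lets them express analyses that are out of reach for PINQ [10].

Every wPINQ program is stable. In this paper we study the converse: is every stable transformation a wPINQ program, perhaps after losing a constant factor in weight? We consider transformations with a single output record, which are exactly the real-valued statistics of sensitivity one.

### 1.1 The overhead of a language

Counting programs does not settle the question. Operators accept arbitrary user functions, intermediate datasets can have any number of records, and a chain of unary operators has the same privacy cost however long it is.

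Indeed, any statistic $f$ on subsets of a $d$-element domain can be computed at some scale. One can use `GroupBy` to gather the dataset into one record of weight $1/2$, and let `SelectMany` look up the value of $f$. If $f$ ranges over an interval of length $R\le d$, the result is $f/R$ up to an additive constant. The error is then $R/\epsilon$, against $1/\epsilon$ for the Laplace mechanism [4]. We call the best factor achievable for all $f$ the *overhead* of the language. We know of no earlier upper bound better than $O(d)$, and of no lower bound that grows with $d$.

### 1.2 Our results: a square-root law

Call an analysis *record-wise* if it uses neither `Join` nor `GroupBy`.

In Section 3 we show that one record-wise query computes any function that is 1-Lipschitz in $\ell_2$ (Theorem 1). This reduces the factor $R$ above to $\sqrt R$, so the overhead is at most $\sqrt d$. The Euclidean norm appears because the obstructions to writing a program are submodular functions, and these obey a Gaussian comparison inequality.

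In Section 4 we show that the overhead of record-wise analyses is $\Omega(\sqrt d)$ (Theorem 2). The bound covers any number of adaptively chosen measurements and any post-processing, including the probabilistic inference of [14].

In Section 5 we allow every operator and show that the overhead is $\Omega((\log d)^{1/3})$ (Theorem 3). So wPINQ is not complete up to any constant factor. This theorem allows each query $d$ units of public weight per use of the protected data. That covers the language of [14], which has no public inputs, and also the queries of Section 3.

We do not determine the exact overhead when `Join` and `GroupBy` are allowed. Our upper bound concerns expressive power only, since its programs can be extremely long.

## 2. Weighted Datasets and Cuts

### 2.1 Queries and analyses

A weighted dataset over a finite domain $D$ is a vector $A\in\mathbb R^D$, and $\|A\|$ is its $\ell_1$ norm. We write $d=|D|$ and $x_i(A)=A(i)$. The operators of [14] are as follows.

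- `SelectMany` applies any linear map whose columns have $\ell_1$ norm at most one. `Select` and `Where` are special cases.
- `Shave` takes widths $\omega_0,\omega_1,\ldots\ge0$ for each record, and splits its weight $a$ into the pieces $\max(0,\min(\omega_i,a-\sum_{j<i}\omega_j))$.
- `Concat`, `Except`, `Union` and `Intersect` take the coordinatewise sum, difference, maximum and minimum of two datasets.
- `GroupBy` outputs each nonempty set $\Gamma$ of records sharing a key. Its weight is half the length of the set of $\theta>0$ for which $\Gamma$ is exactly the set of records with that key and weight above $\theta$. Negative weights are thus ignored.
- `Join` restricts its inputs to each key, obtaining vectors $a$ and $b$, and outputs the pair $(i,j)$ with weight $a_ib_j/(\|a\|+\|b\|)$, where $0/0=0$.

We treat reducers as a subsequent `Select`. Every operator is stable [14]: the $\ell_1$ change in its output is at most the total $\ell_1$ change in its inputs.

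A *query* $Q$ is a finite expression tree of operators, with finite intermediate domains. Each leaf is the protected dataset or a fixed public dataset, and $k(Q)$ counts the protected leaves. The measurement `NoisyCount`$(Q,\epsilon')$ adds independent $\mathrm{Laplace}(1/\epsilon')$ noise to each output weight, and costs $k(Q)\epsilon'$.

An *analysis with budget* $\epsilon$ makes a bounded number of measurements, of total cost at most $\epsilon$ on every run. Each measurement, and the final output, may depend arbitrarily on earlier answers and on the analyst's coins. A function has *sensitivity one* if $|f(A)-f(A')|\le\|A-A'\|$.

**Definition 1.** The *overhead* of a class of analyses is the infimum of those $L$ with the following property. For every $f:\{0,1\}^D\to\mathbb R$ of sensitivity one and every $\epsilon>0$, some analysis in the class with budget $\epsilon$ estimates $f(A)$ with expected absolute error at most $L/\epsilon$, for every $A$.

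### 2.2 Connectivity functions

Fix a finite set $X$ of possible inputs. The weight of any intermediate record is a function $g:X\to\mathbb R$, and we study it through the cuts $\{g>\theta\}\subseteq X$.

**Definition 2.** A *connectivity function* on $X$ is a set function $c$ with $c(\emptyset)=0$, $c(S)=c(S^c)$, and
$$c(S\cap U)+c(S\cup U)\le c(S)+c(U).$$
Its Lovász extension is $N(g)=\int_{-\infty}^\infty c(\{g>\theta\})\,d\theta$. For a vector $y$ of functions, such as a query, we put $N(y)=\sum_jN(y_j)$.

Connectivity functions are nonnegative and subadditive. By Lovász's theorem [9], the extension of a submodular function is convex. So $N$ is a seminorm that vanishes on constants, and $N(1_S)=c(S)$. Applying submodularity at each level gives
$$N(\max(g,g'))+N(\min(g,g'))\le N(g)+N(g').\tag{1}$$
If $\mu$ is a measure on $X$ and $c(S)\le\mu(S)$ for all $S$, then
$$N(g)\le\int|g|\,d\mu.\tag{2}$$
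To see this, bound $c(\{g>\theta\})$ by $\mu(g>\theta)$ for $\theta>0$, and by $\mu(g\le\theta)$ for $\theta<0$.

**Example.** If $c$ is the cut function of a graph on $X$, then $N(g)$ sums $|g(u)-g(v)|$ over the edges. No stable operator increases this quantity. Our lower bounds will use connectivity functions that do not come from graphs.

### 2.3 A Gaussian comparison

**Lemma 1.** *Let $c$ be a connectivity function. If $(g(u)-g(v))^2\le\sum_j(g_j(u)-g_j(v))^2$ for all $u,v\in X$, then $N(g)\le\sum_jN(g_j)$.*

*Proof.* We use the standard interpolation proof of the Slepian and Sudakov–Fernique inequalities [2, 7]. Let $\Phi$ be the convolution of $N$ with a smooth, compactly supported probability density on $\mathbb R^X$. Since $N$ is Lipschitz, $\Phi$ has bounded first and second derivatives.

The function $\Phi$ inherits (1), so $\partial_u\partial_v\Phi\le0$ for $u\ne v$. It is unchanged by adding constants to its argument, so the rows of its Hessian sum to zero. Hence, at every point,
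$$\xi^{\top}\nabla^2\Phi\,\xi=\sum_{\{u,v\}}(-\partial_u\partial_v\Phi)\,(\xi(u)-\xi(v))^2,$$
with nonnegative coefficients.

Take independent standard Gaussians $\gamma,\gamma_1,\gamma_2,\ldots$ and put $Z_s=\sqrt s\sum_j\gamma_jg_j+\sqrt{1-s}\,\gamma g$. For $0<s<1$, Gaussian integration by parts and the hypothesis give
$$\frac{d}{ds}\mathbb E\,\Phi(Z_s)=\frac12\,\mathbb E\Big[\sum_jg_j^\top\nabla^2\Phi(Z_s)\,g_j-g^\top\nabla^2\Phi(Z_s)\,g\Big]\ge0.$$
As the support of the density shrinks to the origin, $\Phi\to N$ uniformly. Therefore
$$\mathbb E|\gamma|\cdot N(g)\le\mathbb E\,N\Big(\sum_j\gamma_jg_j\Big)\le\mathbb E|\gamma|\cdot\sum_jN(g_j).\qquad\square$$

In particular $N(|g|)\le N(g)$, and any Boolean combination of sets $S_1,\ldots,S_r$ has connectivity at most $\sum_ic(S_i)$.

## 3. Computing with SelectMany and Shave

Let $X$ be any finite set of weighted datasets, and suppose that $|f(A)-f(A')|\le\|A-A'\|_2$ on $X$. Our program breaks its input into cuts, rearranges them, and sums the result.

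### 3.1 Stocks of cuts

Let $\mathcal S$ consist of the subsets of $X$ other than $\emptyset$ and $X$. A *stock* is a nonnegative vector $w\in\mathbb R^{\mathcal S}$. A query *holds* $w$ if, on each input $A\in X$, its output gives record $S$ the weight $w(S)1_S(A)$.

For $g:X\to\mathbb R$, let $w_g(S)$ be the length of $\{\theta:\{g>\theta\}=S\}$. Then $\sum_Sw_g(S)1_S=g-\min g$. Define
$$w_{\rm in}=\tfrac12\sum_{i\in D}(w_{x_i}+w_{-x_i}),\qquad w_{\rm out}=\tfrac12(w_f+w_{-f}).$$

**Entering.** Use `SelectMany` to turn record $i$ into two records, of weights $x_i/2$ and $-x_i/2$. `Concat` a public dataset that shifts the minimum over $X$ of each weight to zero. `Shave` each record, using as widths the gaps between its successive values on $X$. Every piece is now a multiple of some $1_S$, and a `Select` merges the pieces with the same $S$. The result holds $w_{\rm in}$. If $X=\{0,1\}^D$, the public dataset has size $d/2$.

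**Moving.** Suppose that we hold $w$, and let $\theta\le\min(w(S),w(U))$ for distinct $S,U\in\mathcal S$. A `SelectMany` diverts parts of these two records into a new record of weight $\theta(1_S+1_U)$. A `Shave` with width $\theta$ splits it into $\theta1_{S\cup U}$ and $\theta1_{S\cap U}$, while leaving every other record in one piece. We merge these into the stock, dropping any record labelled $\emptyset$ or $X$. This *move* adds $\theta v_{S,U}$ to the stock, where
$$v_{S,U}=e_{S\cap U}+e_{S\cup U}-e_S-e_U,\qquad e_\emptyset=e_X=0.$$
We can also discard any part of a stock with `SelectMany`.

**Leaving.** If we hold $w_{\rm out}$, we map every record $S$ with $w_{\rm out}(S)>0$ to one output record, with coefficient
$$\frac{w_f(S)-w_{-f}(S)}{w_f(S)+w_{-f}(S)}\in[-1,1].$$
The output weight is $\frac12(f-\min f)-\frac12(\max f-f)$, which is $f$ plus a constant.

### 3.2 Choosing the moves

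We claim that there are $\lambda_{S,U}\ge0$ with
$$w_{\rm out}-w_{\rm in}=\sum_{S,U}\lambda_{S,U}\,v_{S,U}.\tag{3}$$
If not, Farkas' lemma gives $c_0\in\mathbb R^{\mathcal S}$ with $\langle c_0,v_{S,U}\rangle\le0$ for all $S,U$, and $\langle c_0,w_{\rm out}\rangle>\langle c_0,w_{\rm in}\rangle$. Extended by zero to $\emptyset$ and $X$, the function $c_0$ is submodular. So $c(S)=c_0(S)+c_0(S^c)$ is a connectivity function, and its extension is $N(g)=\langle c_0,w_g+w_{-g}\rangle$. Thus $N(f)>\sum_iN(x_i)$, contradicting Lemma 1.

The moves in (3) may need sets that are not yet in stock. We supply these from a small reserve, as in the catalytic circuits of Robere and Zuiddam [17].

Fix $\eta>0$. If $S$ and $U$ have positive entries, a small enough move makes the entries of $S\cap U$ and $S\cup U$ positive (when these lie in $\mathcal S$) and keeps all positive entries positive. Every singleton is an intersection of sets in the support of $w_{\rm in}$, and every set is a union of singletons. Hence finitely many moves take $\eta w_{\rm in}$ to a stock $p$ whose entries are all positive.

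Starting from $(1+\eta)w_{\rm in}$, we therefore reach $w_{\rm in}+p$. Now perform $M$ rounds, each making every move in (3) with amount $\lambda_{S,U}/M$. After $j$ rounds the stock is
$$p+(1-j/M)\,w_{\rm in}+(j/M)\,w_{\rm out}\ge p.$$
One round withdraws at most $\sum\lambda_{S,U}/M$ from any entry, so all moves are legal when $M$ is large. At the end we discard $p$. Dividing all amounts by $1+\eta$, we obtain:

**Theorem 1.** *Let $X$ be a finite set of weighted datasets, let $f:X\to\mathbb R$ be 1-Lipschitz in $\ell_2$, and let $\eta>0$. There is a query with $k(Q)=1$ whose output is one record of weight $(f(A)+\mathrm{const})/(1+\eta)$, for every $A\in X$. It uses one `Concat` with a public dataset, and otherwise only `SelectMany` and `Shave`.*

Suppose now that $f$ has sensitivity one. Then $f/\sqrt d$ is 1-Lipschitz in $\ell_2$. If all weights are integers and the values of $f$ lie in an interval of length $R$, we also have
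$$|f(A)-f(A')|\le\sqrt{R\,\|A-A'\|}\le\sqrt R\,\|A-A'\|_2.$$

**Corollary 1.** *On a finite set of multisets, any statistic of sensitivity one and range of length $R$ can be released by a record-wise analysis with budget $\epsilon$ and Laplace noise of scale $(1+\eta)\sqrt{\min(d,R)}/\epsilon$. In particular, the overhead is at most $\sqrt d$.*

## 4. A Hard Statistic

### 4.1 Majority behind a code

Let $d$ be large, and choose an odd $m=2\ell+1$ with $d/7\le m\le d/6$. By the Gilbert–Varshamov bound, there is a linear code $G:\mathbb F_2^m\to\mathbb F_2^d$ of minimum distance at least $d/4$. Let $X\subseteq\{0,1\}^D$ be its set of codewords, which we identify with $\mathbb F_2^m$. Let $\mu$ be the uniform distribution on $X$, and let $X_i=\{A\in X:A(i)=1\}$.

Let $B$ consist of the codewords $Gz$ for which $z$ has at most $\ell$ ones. Define, on all datasets,
$$f(A)=\min\Big(d/4,\ \min_{A'\in B}\|A-A'\|\Big).$$
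This statistic has sensitivity one. It equals $0$ on $B$ and $d/4$ on $X\setminus B$.

The next lemma uses the dimension count from Smolensky's lower bound for majority [18]. Chekuri, Ueltzen and Vondrák [3] have already used a matroid connectivity function that is small on a pairwise independent family of sets, and we claim no novelty for this ingredient.

**Lemma 2.** *There is a connectivity function $c\le\mu$ on $X$ with $c(B)=1/2$ and $c(X_i)\le1/(2\sqrt m)$ for all $i$.*

*Proof.* Let $r(S)$ be the dimension of the space of functions on $S\subseteq\mathbb F_2^m$ given by polynomials of degree at most $\ell$. This is a matroid rank function, with $r(X)=2^{m-1}$. Hence
$$c(S)=2^{-m}\big(r(S)+r(S^c)-r(X)\big)$$
is a connectivity function. Since $r(S)\le|S|$ and $r(S^c)\le r(X)$, we have $c\le\mu$.

The multilinear monomials of degree at most $\ell$, evaluated on $B$, form a unitriangular matrix. So $r(B)=2^{m-1}$. The complement of $B$ is a translate of $B$ and has the same rank, giving $c(B)=1/2$.

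Each $X_i$ is empty or an affine hyperplane. A hyperplane and its complement each have rank $\sum_{j\le\ell}\binom{2\ell}{j}=\frac12\big(4^\ell+\binom{2\ell}\ell\big)$. Its connectivity is therefore $2^{-m}\binom{2\ell}{\ell}\le1/(2\sqrt m)$. $\square$

### 4.2 Record-wise operators

For any connectivity function, no record-wise operator has an output whose $N$ exceeds the total $N$ of its inputs. For `SelectMany`, `Concat` and `Except`, this holds because $N$ is a seminorm. For `Union` and `Intersect` it follows from (1). For `Shave`, the pieces of $g$ account for disjoint ranges of $\theta$ in the integral defining $N(g)$.

Public leaves have $N=0$. So every record-wise query satisfies
$$N(Q)\le k(Q)\sum_ic(X_i).\tag{4}$$

### 4.3 Adaptive analysts

To bound what an analyst learns, we simulate each measurement by randomly chosen cuts and remove each revealed cut from $c$.

**Lemma 3.** *For a connectivity function $c$ and a set $U$, let*
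$$c^U(S)=\tfrac12\big[c(S\cap U)+c(U\setminus S)+c(S\setminus U)+c(U^c\setminus S)\big]-c(U).$$
*Then $c^U$ is a connectivity function, $c^U(U)=0$, and $c-c(U)\le c^U\le c$. If $c(U)=0$, then $c(S)=c(S\cap U)+c(S\setminus U)$.*

*Proof.* Each of the four terms is submodular in $S$, and their sum is symmetric. Substitution gives $c^U(\emptyset)=c^U(U)=0$. By submodularity and symmetry,
$$c(S\cap U)+c(U^c\setminus S)\le c(S)+c(U),\qquad c(S\setminus U)+c(U\setminus S)\le c(S)+c(U).$$
Thus $c^U\le c$. For the lower bound, average $c(S)\le c(S\cap U)+c(S\setminus U)$ with the same inequality for $S^c$.

If $c(U)=0$, then $c^U=c$. Since $N$ is a seminorm, we also have $c(U\setminus S)=c(S\cap U)$ and $c(U^c\setminus S)=c(S\setminus U)$. This gives the last claim. $\square$

**Lemma 4.** *Let $K,\delta\ge0$. Suppose that every query $Q$ in some class satisfies*
$$N'(Q)\le k(Q)\Big(K\sum_ic'(X_i\cap P)+\delta\,d\,\mu(P)\Big)\tag{5}$$
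*for every nonempty $P\subseteq X$ and every connectivity function $c'\le\mu$ on $P$, with extension $N'$. Let an analysis with budget $\epsilon$ use queries from this class to guess whether $A\in B$, where $A\sim\mu$. Then it errs with probability at least*
$$\frac12-\epsilon d\Big(\frac K{2\sqrt m}+\delta\Big).$$

*Proof.* We run the analysis on all $A\in X$ at once, with the same coins. Before round $t$ we maintain a partition $\mathcal P_t$ of $X$ and a connectivity function $c_t$. All inputs in a part have received the same answers, and $c_t$ vanishes on every part. Initially $\mathcal P_1=\{X\}$, and $c_1$ is the function $c$ of Lemma 2.

*Simulating a round.* Suppose that on part $P$ the analyst measures $Q_P=(y_j)_j$ with parameter $\epsilon_P$. For each $j$, draw a fresh Poisson process of rate $\epsilon_P$ on the real line, and a fair coin. On input $A\in P$, answer with the nearest Poisson point above $y_j(A)$ or the nearest below, as the coin dictates. For each fixed $A$, these answers have exactly the distribution of `NoisyCount`.

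The answers are determined by membership in the sets $U=\{A\in P:y_j(A)>\theta\}$, where $\theta$ ranges over the points of the $j$th process. Almost surely, finitely many of these differ from $\emptyset$ and $P$. Refine the partition by those sets, and apply Lemma 3 to each in turn. This produces $\mathcal P_{t+1}$ and $c_{t+1}$, with
$$c_t-\Delta_t\le c_{t+1}\le c_t,\qquad\Delta_t=\sum_Uc_t(U).$$
The new function vanishes on the new parts, because its zero sets are closed under Boolean operations.

*The loss in a round.* Since $c_t(P)=0$, the restriction of $c_t$ to subsets of $P$ is a connectivity function on $P$, and it is at most $\mu$. Write $N_P$ for its extension, and put
$$\pi_t(P)=K\sum_ic_t(X_i\cap P)+\delta\,d\,\mu(P).$$
Conditioned on the past, (5) gives
$$\mathbb E\,\Delta_t=\sum_P\epsilon_PN_P(Q_P)\le\sum_P\epsilon_Pk(Q_P)\,\pi_t(P).\tag{6}$$

*The total loss.* By the last claim of Lemma 3 and $c_{t+1}\le c_t$, the values of $\pi_{t+1}$ on the subparts of $P$ sum to at most $\pi_t(P)$. Consider the sum, over parts $P$, of $\pi_t(P)$ times the budget remaining on $P$. It starts at $\epsilon\pi_1(X)$, stays nonnegative, and falls in round $t$ by at least the right side of (6). Hence $\mathbb E\sum_t\Delta_t\le\epsilon\pi_1(X)$.

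Let $W$ be the set of inputs on which the analysis finally guesses "$A\in B$". It is a union of final parts, so the final connectivity function vanishes on it. Therefore $c(W)\le\sum_t\Delta_t$. By (2),
$$\tfrac12=c(B)\le c(W)+\mu(W\triangle B).$$
The expectation of $\mu(W\triangle B)$ is the error probability, and $\pi_1(X)\le d\,(K/(2\sqrt m)+\delta)$. $\square$

By (4), applied on $P$, record-wise queries satisfy (5) with $K=1$ and $\delta=0$. Take $\epsilon=\sqrt m/(2d)$. Any estimate of $f$ yields a guess by comparison with $d/8$, and this guess is wrong with probability at least $1/4$. So the expected error on some input is at least $d/32=\sqrt m/(64\epsilon)$. Thus:

**Theorem 2.** *For all large $d$, the overhead of record-wise analyses lies between $\sqrt d/200$ and $\sqrt d$.*

**Other values of $\epsilon$.** Multiplying all input weights, and $f$, by $\sqrt m/(2d\epsilon)$ in this argument gives error $\Omega(\sqrt d/\epsilon)$ on weighted datasets for every $\epsilon>0$.

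### 4.4 A consequence for submodular functions

Let $c$ be any connectivity function on any set $X$ with $|X|\ge2$. Let $S$ be a random set that contains each point with probability $1/2$, pairwise independently.

Draw $n=\lceil16\ln|X|\rceil$ independent copies $S_1,\ldots,S_n$. By Hoeffding's inequality and a union bound, with probability at least $1/2$ every pair of points is separated by at least $n/4$ of them. In that event, Lemma 1 gives $\frac12\sqrt n\,c(U)\le\sum_ic(S_i)$ for every $U$. Taking expectations:

**Corollary 2.** $\ \mathbb E\,c(S)\ge\max_Uc(U)\big/\big(4\sqrt{\lceil16\ln|X|\rceil}\big)$.

This order is optimal: in Lemma 2, take $S$ to be the support of a uniformly random affine function.

## 5. Join and GroupBy

The two remaining operators can increase $N$. For instance, `GroupBy` turns $r$ cuts into as many as $2^r-1$. We control them using two facts. Each at least halves the total weight, which limits how deeply they can usefully be nested. Neither increases an entropy-like norm, which limits the weight they can place on rare records.

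In this section $P\subseteq\{0,1\}^D$ is nonempty, and $\nu$ and $\mathbb E$ refer to the uniform distribution on $P$. We fix a connectivity function $c\le\nu$ on $P$. Let $\varphi(p)=p\ln(e/p)$, and define
$$H(g)=\int_0^\infty\varphi\big(\nu(|g|>\theta)\big)\,d\theta,\qquad H(y)=\sum_jH(y_j).$$
The function $\varphi$ is concave and increasing on $[0,1]$, with $\varphi(0)=0$ and $\varphi(1)=1$. So $\varphi\circ\nu$ is increasing and submodular, and $H$ is a norm that is monotone in $|g|$ [9]. Also $H(g)\ge\mathbb E|g|$.

Record-wise operators do not increase $H$. For `Shave`, the pieces use disjoint ranges of $\theta$. For the others, use monotonicity and the triangle inequality.

**Lemma 5.** *Let $F$ be `GroupBy` or `Join`, let $y$ list all its input weights as functions on $P$, and let $T\ge1$. There is a vector of functions $z$ with*
$$H(z)\le H(y),\qquad\mathbb E\|F(y)-z\|\le2H(y)/T,\qquad N(z)\le e^{4T}N(y).$$

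The proof is in Appendix A. Call a query $Q$ *admissible* if its public leaves have total size at most $k(Q)d$.

**Lemma 6.** *For every admissible query and every integer $h\ge1$,*
$$N(Q)\le k(Q)\Big(e^{4h^3}\sum_iN(x_i)+\frac{6d}h\Big).$$

*Proof.* Write $k=k(Q)$. The leaves have total size at most $2kd$ on every input, and total $H$ at most $2kd$. Call `Join` and `GroupBy` nodes *relational*. The *depth* of such a node is the number of relational nodes on its path to the root, itself included.

No operator increases total size, and a relational node outputs at most half of what it receives. So it destroys at least as much as it outputs, and the outputs of all relational nodes have total size at most $2kd$. For some $j\le h$, the nodes of depth $j$ therefore have total expected output size at most $2kd/h$. Replace them by empty datasets. By stability, this changes $Q$ by at most $2kd/h$ in expected norm. Every path now has fewer than $h$ relational nodes.

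Evaluate this tree from the leaves upward. At each relational node, apply Lemma 5 with $T=h^2$ to the inputs computed so far, and pass on $z$ in place of the exact output. Let $\widetilde Q$ be the result.

By induction, $H$ at each node is at most the total $H$ of the leaves below it. By stability of the exact operators, the errors introduced at different nodes at worst add. Each leaf lies below fewer than $h$ relational nodes, so these errors total at most $h\cdot2\cdot2kd/T=4kd/h$. Hence $\mathbb E\|Q-\widetilde Q\|\le6kd/h$.

Along each path, $N$ is multiplied by at most $e^{4Th}=e^{4h^3}$. So $N(\widetilde Q)\le e^{4h^3}k\sum_iN(x_i)$. Finally, (2) gives $N(Q)\le N(\widetilde Q)+\mathbb E\|Q-\widetilde Q\|$. $\square$

Applying Lemma 6 to $c'/\mu(P)$ shows that admissible queries satisfy (5) with $K=e^{4h^3}$ and $\delta=6/h$. Choose $h=\lfloor(\frac1{10}\ln m)^{1/3}\rfloor$. Then $K\le m^{2/5}$, and $K/(2\sqrt m)+\delta\le7/h$ for large $d$.

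With $\epsilon=h/(28d)$, Lemma 4 again gives error probability at least $1/4$. The expected error in estimating $f$ is thus at least $d/32=h/(896\epsilon)$ on some input. The queries of Theorem 1 are admissible, so we have:

**Theorem 3.** *With all wPINQ operators and admissible queries, the overhead is $\Omega((\log d)^{1/3})$ and at most $\sqrt d$.*

## 6. Related Work

**Languages.** Work on PINQ [5, 10], wPINQ [14] and type systems for sensitivity [16] establishes that accepted programs are private. We bound what is lost by accepting only those programs. Leeman and Manurangsi [8], answering a question of Steinke, study a complementary restriction. They permit arbitrary low-sensitivity queries but only Gaussian noise addition, and show that private selection remains possible with nearly optimal error.

**Submodular measures.** Razborov [15] proved that a submodular complexity measure of a Boolean function on $d$ variables is $O(d)$, and Potechin [13] gave a constructive analogue. Robere and Zuiddam [17] showed that these measures are dual to amortized comparator circuits. Our moves are comparator gates, and the use of duality with a reserve in Section 3.2 follows their idea.

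Those results give cost linear in $d$ for a Boolean function, which yields nothing better than linear overhead here. Lemma 1 treats real-valued functions with the optimal constant. Even for sets, it improves $\sum_ic(X_i)$ by a factor $\sqrt\Delta$ when the two sides of the cut are at Hamming distance $\Delta$.

Chekuri, Ueltzen and Vondrák [3, Theorem 2.12] showed that pairwise independence does not give a constant-factor approximation for maximizing connectivity functions. Corollary 2 supplies a positive guarantee of the optimal order.

**Lipschitz networks.** A chain of unary record-wise operators resembles a neural network whose layers are nonexpansive in $\ell_1$. Universal approximation is known under $\ell_\infty$ constraints [1]. Neumayer et al. [12] raised the case of other norms, and the Euclidean case was settled recently [6, 11]. Those constructions do not give Theorem 1, in which the target is Lipschitz in $\ell_2$ but every layer must be stable in $\ell_1$.

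## 7. Conclusions

The record-wise operators of wPINQ compute every Euclidean 1-Lipschitz statistic essentially for free, and their worst-case overhead for sensitivity-one statistics is $\Theta(\sqrt d)$. Adding `Join` and `GroupBy` still leaves an unbounded overhead. The main open problem is to close the gap in Theorem 3. We expect that the truth is polynomial in $d$, but our argument loses exponentially in the entropy of the groups. It would also be useful to remove the bound on public data in that theorem, and to treat transformations with many output records.

## Appendix A. Truncating GroupBy and Join

We prove Lemma 5. All three bounds add over keys, so we consider a single key. We use the fact that $p\le\varphi(p)/T$ whenever $p<e^{-T}$.

### A.1 GroupBy

For $\theta>0$, let $S_i=\{y_i>\theta\}$. For each nonempty set $\Gamma$ of records, let $E_\Gamma$ be the set of inputs that lie in $S_i$ exactly for $i\in\Gamma$. Output record $\Gamma$ has weight $\frac12\int_0^\infty1_{E_\Gamma}\,d\theta$.

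Shannon entropy is subadditive, and the entropy of a bit with mean $p$ is at most $\varphi(p)$. Therefore
$$\sum_\Gamma\varphi(\nu(E_\Gamma))=\sum_\Gamma\nu(E_\Gamma)\ln\frac1{\nu(E_\Gamma)}+\nu\Big(\bigcup_iS_i\Big)\le2\sum_i\varphi(\nu(S_i)).\tag{7}$$

Define $z$ by omitting from the integrals, at each level $\theta$, the sets with $\nu(E_\Gamma)<e^{-T}$. The triangle inequality and (7) give $H(z)\le H(y)$. By (7) again, the omitted weight has expectation at most $H(y)/T$.

At each level at most $e^T$ sets remain, and Lemma 1 gives $c(E_\Gamma)\le\sum_ic(S_i)$ for each of them. So $N(z)\le e^TN(y)$.

### A.2 Join

Let the input weights be $a_i$ and $b_j$. Put
$$\alpha=\sum_i|a_i|,\qquad\beta=\sum_j|b_j|,\qquad s=\alpha+\beta,\qquad\sigma=\mathbb Es.$$
We may assume $\sigma>0$. Note that $\sigma\le H(y)$.

**The norm of the output.** Let $S=\{|a_i|>\theta\}$, $S'=\{|b_j|>\theta'\}$ and $E=S\cap S'\cap\{s<\rho\}$. Then
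$$\frac{|a_ib_j|}s=\iiint1_E\,\rho^{-2}\,d\theta\,d\theta'\,d\rho,\qquad\text{so}\qquad H(F(y))\le\sum_{i,j}\iiint\varphi(\nu(E))\,\rho^{-2}\,d\theta\,d\theta'\,d\rho,$$
where all integrals are over $(0,\infty)$.

For every $q>0$ we have $\varphi(p)\le p\ln(1/q)+q$. Apply this with $q=\nu(S)\nu(S')\kappa(\rho)$, where $\kappa(\rho)=\min(1,\rho^2/\sigma^2)$. (If $q=0$, then $E$ is empty.) After summing and integrating, there are four terms.

1. The term with $\ln(1/\nu(S))$ equals $\sum_i\int\mathbb E[1_S\,\beta/s]\ln(1/\nu(S))\,d\theta$. This is at most $H(a)-\mathbb E\alpha$.
2. Likewise, the term with $\ln(1/\nu(S'))$ is at most $H(b)-\mathbb E\beta$.
3. Since $\kappa$ is nondecreasing, the term with $\ln(1/\kappa)$ is at most $\mathbb E\big[\frac{\alpha\beta}s\cdot2\ln_+\frac\sigma s\big]\le\mathbb E\big[\frac s2\ln_+\frac\sigma s\big]\le\frac\sigma{2e}$.
4. The term $q$ contributes $\mathbb E\alpha\cdot\mathbb E\beta\cdot2/\sigma\le\sigma/2$.

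Since $\frac1{2e}+\frac12<1$, these sum to at most $H(a)+H(b)$. Thus $H(F(y))\le H(y)$.

**Truncation.** Let $\tau_i$ be the least $\theta\ge0$ with $\nu(|a_i|>\theta)<e^{-T}$, and let $\tilde a_i$ be $a_i$ clipped to $[-\tau_i,\tau_i]$. Then
$$\tau_i\le e^T\,\mathbb E|a_i|,\qquad\mathbb E|a_i-\tilde a_i|\le H(a_i)/T.$$
Define $\tau'_j$ and $\tilde b_j$ in the same way, and set
$$z_{ij}=\frac{\tilde a_i\,\tilde b_j}{\max(s,\sigma/T)}.$$
We have $|z_{ij}|\le|a_ib_j|/s$, so $H(z)\le H(F(y))\le H(y)$.

Clipping the numerators changes the output by at most $\sum_i|a_i-\tilde a_i|+\sum_j|b_j-\tilde b_j|$, whose expectation is at most $H(y)/T$. Changing the denominator matters only when $s<\sigma/T$, and there the whole output has size at most $s/4\le H(y)/(4T)$. Hence $\mathbb E\|F(y)-z\|\le2H(y)/T$.

**Connectivity.** As a function of $a_i$, $b_j$ and $s$, the weight $z_{ij}$ has respective Lipschitz constants $\tau'_jT/\sigma$, $\tau_iT/\sigma$ and $\tau_i\tau'_jT^2/\sigma^2$. By Cauchy–Schwarz and Lemma 1,
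$$N(z_{ij})\le\sqrt3\Big(\frac{\tau'_jT}\sigma N(a_i)+\frac{\tau_iT}\sigma N(b_j)+\frac{\tau_i\tau'_jT^2}{\sigma^2}N(s)\Big).$$
We have $\sum_i\tau_i\le e^T\,\mathbb E\alpha$, $\sum_j\tau'_j\le e^T\,\mathbb E\beta$, and $N(s)\le N(y)$. Summing over $i$ and $j$,
$$N(z)\le\sqrt3\,\big(Te^T+\tfrac14T^2e^{2T}\big)\,N(y)\le e^{4T}N(y).\qquad\square$$
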